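\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hpsi}{\widehat\psi}

\title{One Imputation for Many Means:\\ An All-or-Nothing Law for Calibrated Prediction-Powered Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calibrated prediction-powered inference estimates a mean by averaging post-processed predictions over labeled and unlabeled units. We determine exactly when one set of predictions can do this efficiently for a whole class of weighted means and their contrasts. Let $d(n)$ be the combinatorial discrepancy of the weights on $n$ points. If $d(n)=o(\sqrt n)$, then $n$ labels suffice to build a single binary imputation whose plain averages are uniformly asymptotically unbiased, are at least as precise to first order as the best monotone recalibration of a given black-box score, and attain the semiparametric efficiency bound at every distribution. Valid Wald intervals can be computed from the imputed data. No smoothness or accuracy condition is placed on the outcome regression or the score. If $d(n)\ne o(\sqrt n)$, then every sequence of imputation rules has, infinitely often, mean squared error at least $c/n$ for contrasts that the labeled-only mean estimates with error $o(1/n)$. Thus a plug-in estimator can be fully efficient whenever it can come within a constant factor of ignoring the unlabeled data. We also show that root-$n$ estimation by a plug-in is possible exactly when $d(n)=O(\sqrt n)$, and we extend the construction to general estimating equations.
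\end{abstract}

\section{Introduction}

Suppose that an outcome $Y\in[0,1]$ is recorded on $n$ units, that covariates $X$ are recorded on these and on $N$ further units, and that a black-box score $m(X)$ predicts the outcome. \citet{vdl2026} showed that $\E Y$ can be estimated by calibrating $m$ with isotonic regression and averaging the fitted values over all units. This plug-in estimator needs no residual correction. It also \emph{calibeats} the score: its asymptotic variance is that of the best augmented inverse-probability weighted (AIPW) estimator based on a monotone transformation of $m$.

The plug-in form matters most when there are many estimands. A survey agency or a model evaluator would like to release one prediction per unit, from which users compute subgroup totals, regression moments and contrasts by ordinary averaging. These are weighted means $\E[g(X)Y]$, with $g$ ranging over a class $\G$. The same need arises in M-estimation, where there is one moment for each parameter value. \citet{vdl2026} close by noting that augmentation can then destroy convexity or require a separate correction at each parameter value. They suggest a multiaccuracy-style adjustment of the predictions instead.

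AIPW treats each $g$ separately, so the size of $\G$ does not affect its accuracy for any one of them. Its answers, however, need not be the averages of any single set of predictions in $[0,1]$. We ask for which classes $\G$ one set of predictions can replace augmentation without a first-order loss.

\paragraph{Contributions.}
The paper has three main results.

First, we give a necessary and sufficient condition (Theorem~\ref{thm:main}): the discrepancy of $\G$ must be $o(\sqrt n)$. The same condition characterizes much weaker requirements, such as staying within a constant factor of the labeled-only mean. No class is therefore in an intermediate position, where plug-in estimation works but costs a constant factor in efficiency.

Second, we construct the imputation (Section~\ref{sec:method}). We repeatedly project AIPW estimates onto the set of attainable plug-in values, and then calibeat the score subject to the resulting constraints. The guarantees hold in finite samples for every distribution, and they extend to general outcomes and estimating equations.

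Third, we prove a lower bound for every imputation rule (Theorem~\ref{thm:lower}). It turns a rule that is accurate only for low-variance contrasts into low-discrepancy colorings for the whole class. Neither direction loses a logarithmic factor at the $\sqrt n$ scale, which is what makes an exact characterization possible.

Section~\ref{sec:setup} gives the setup and Section~\ref{sec:theory} states the results. The proofs are in the appendices.

\subsection{Related work}

\textbf{Prediction-powered inference.}
AIPW is due to \citet{rrz1994}, and prediction-powered inference to \citet{ppi2023}. The term calibeating comes from \citet{fh2023}. The guarantees of \citet{vdl2026} concern the single weight $g=1$.

\textbf{Plug-in estimators for many targets.}
\citet{br2003} asked when one rate-optimal function estimator is efficient for many functionals. They showed that this is impossible for all bounded linear functionals and possible for distribution functions. Constructions for many targets include one-step targeted learning \citep{rv2021}, kernel debiased plug-in estimation \citep{cho2024}, and efficient plug-in learning \citep{ep2024}. The last is closest in aim, since it also builds one regression whose plug-in risk matches an augmented risk uniformly. These papers give sufficient conditions, involving nuisance convergence together with Donsker or sieve assumptions. We are not aware of an earlier necessary and sufficient condition on the class of targets. \citet{qiu2024} shows numerically that a bound-respecting targeted estimator can be worse than AIPW. Our lower bound covers every rule that averages bounded predictions over the observed covariates.

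\textbf{Calibrated imputation and multiaccuracy.}
Survey methods adjust imputed values to reproduce chosen estimates \citep{beaumont2005}. \citet{dh2026} do this for debiased machine-learning estimates of a mean or several domain means. Multiaccuracy and multicalibration \citep{hkrr2018} ask a predictor to be accurate on average against a class of weights. \citet{hpr2022} characterize the distribution-free sample complexity by the fat-shattering dimension, up to powers of the accuracy. That resolution does not determine bias or variance at the $n^{-1/2}$ scale.

\textbf{Discrepancy and online learning.}
Our proofs borrow repeated halving \citep{lsv1986,matousek1999}, walks with frozen coordinates \citep{lm2015}, and partial coloring by linear maximization \citep{es2018}. We also use offset empirical processes \citep{lrs2015}, with an $L^1$ penalty in place of the quadratic one, and exponential weights over many objectives, as in multicalibeating \citep{lnpr2022}. \citet{mendelson2011} relates discrepancy to empirical processes. Projection of noisy answers and lower bounds by discrepancy both appear in differential privacy \citep{ntz2013}.

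\section{Two-Sample Setup with Many Estimands}
\label{sec:setup}

\subsection{Data structure and notation}

Let $M=n+N$ and $\rho=n/M$, and write $\PP_M$ for the average over all $M$ units. The targets are
\[
\psi_g=\E_P[g(X)Y],\qquad g\in\G,
\]
and $\mu(x)=\E_P[Y\mid X=x]$. A supremum over $P$ ranges over all laws on $\mathcal X\times[0,1]$.

\begin{assumption}[Design and weights]\label{as:design}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The $n$ labeled pairs are i.i.d.\ from $P$. Independently, the $N\ge n$ unlabeled covariates are i.i.d.\ from its covariate law. The space $\mathcal X$ is standard Borel.
\item $\G$ is a convex symmetric class of measurable functions $\mathcal X\to[-1,1]$. It has a countable subclass of which every member of $\G$ is a pointwise sequential limit.
\end{enumerate}
\end{assumption}

A family of weights that is not convex and symmetric is replaced by its absolutely convex hull. This adds the normalized contrasts, as is usual when discussing joint efficiency. The countability condition serves only for measurability, and we choose all minimizers and nets measurably. In asymptotic statements $N=N_n\ge n$ is arbitrary.

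\subsection{Plug-in estimators, AIPW, and efficiency}

An \emph{imputation rule} maps the data, possibly with extra randomness, to a vector $q\in[0,1]^M$. It may use $\G$ and $m$ in any way. Its \emph{plug-in estimator} is
\[
\hpsi_g=\frac1M\sum_{i=1}^M g(X_i)q_i ,\qquad \MSE_g=\E(\hpsi_g-\psi_g)^2 .
\]
The same $q$ serves every $g$. As in \citet{vdl2026}, labeled units also receive predictions.

For a fixed score $s:\mathcal X\to[0,1]$, AIPW adds the labeled mean of $g(X)\{Y-s(X)\}$ to $\PP_M(gs)$. It is unbiased, and $n$ times its variance is
\[
V_g(s)=\rho\Var\{g(X)Y\}+(1-\rho)\Var[g(X)\{Y-s(X)\}].
\]
Let $V_g^{\rm iso}$ be the infimum of $V_g(\phi\circ m)$ over nondecreasing $\phi:\R\to[0,1]$. For $g=1$ this is the first-order variance of isotonic-calibrated prediction-powered inference. The semiparametric efficiency bound is $V_g^{\rm eff}=V_g(\mu)$. We have
\[
V_g^{\rm eff}\le V_g^{\rm iso}\le \Var\{g(X)Y\},
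\]
and the last quantity is $n$ times the variance of the labeled-only mean.

\subsection{Discrepancy}

For real $k\ge0$, the discrepancy of $\G$ is
\[
d(k)=\sup_{j\le k}\ \sup_{x_1,\dots,x_j}\ \min_{\eps\in\{\pm1\}^j}\ \sup_{g\in\G}\Bigl|\sum_{i=1}^j\eps_i g(x_i)\Bigr|.
\]
It is nondecreasing, at most $k$, subadditive on the integers, and unchanged by taking absolutely convex hulls. For $\alpha\in(0,1]$ we use the envelope
\[
D_n=\max_{1\le k\le n}(n/k)^{\alpha}d(k).
\]
If $\alpha<1/2$, then $d(n)=o(\sqrt n)$ implies $D_n=o(\sqrt n)$. Constants $C$ depend at most on $\alpha$ and may change between occurrences. For a random variable, $\|\cdot\|_r$ is its $L^r$ norm.

\section{Calibration by Repeated Projection}
\label{sec:method}

\subsection{Drawing from the pooled sample}

Shuffle the $M$ units at random, and regard them, together with their observed and unobserved outcomes, as a finite population. Given this population, the labeled units in their original order form a uniformly random ordered sample without replacement.

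The algorithms access labels through \emph{draws}. If $j$ distinct units have been drawn so far, the next draw repeats a uniformly chosen one of them with probability $j/M$. Otherwise it takes the next labeled unit. Given the population, the draws are i.i.d.\ uniform on $\{1,\dots,M\}$. The first $k\le n$ draws involve at most the first $k$ labeled units.

\subsection{Reproducing AIPW}

Algorithm~\ref{alg:project} alternates augmentation and projection on batches of doubling size. When $\G$ is the hull of finitely many weights, each projection is a linear program. The algorithm has no tuning parameter and computes no coloring.

\begin{algorithm}[ht]
\caption{Repeated projection with a budget of $k$ draws}
\label{alg:project}
\begin{algorithmic}[1]
\State Set $q^0=0$ and $T=\lfloor\log_2(k+1)\rfloor$
\For{$t=0,\dots,T-1$}
\State Take $2^t$ new draws $I$ and set $a^t_g=\PP_M(gq^t)+2^{-t}\sum_I g(X_I)(Y_I-q^t_I)$
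\State Choose $q^{t+1}\in[0,1]^M$ minimizing $\sup_g|\PP_M(gq)-a_g^t|$
\EndFor
\State \Return $q^T$
\end{algorithmic}
\end{algorithm}

The difficulty is that the truth can lie on the boundary of the attainable set, where a projection could cause first-order bias. The iteration makes the residuals small in exactly those directions in which the truth is close to the boundary. The next AIPW estimate then has little noise in those directions.

\subsection{Calibeating under constraints}

To reduce variance, we improve the predictions while nearly preserving their weighted averages. Let $\mathcal H$ consist of the scores $\phi\circ m$, with $\phi:\R\to[0,1]$ nondecreasing, and any fixed list of at most $n$ further $[0,1]$-valued scores. A \emph{comparison pair} is $(g,u)$ with $g\in\G$, $u=gs$ and $s\in\mathcal H$. Take a smallest $\delta$-net of these pairs for the distance
\[
\|g-g'\|_{L^2(\PP_M)}+\|u-u'\|_{L^2(\PP_M)},
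\]
and shift each $u$ in the net by every multiple of $\delta$ in $[-2,2]$. Call the resulting pairs $e=(g_e,u_e)$ \emph{experts}, and put
\[
\ell_e(q,i)=\{g_e(X_i)(Y_i-q_i)\}^2-\{g_e(X_i)Y_i-u_e(X_i)\}^2 .
\]

\begin{algorithm}[ht]
\caption{One imputation that calibeats for every weight}
\label{alg:beat}
\begin{algorithmic}[1]
\Require $\delta>0$; set $k=\lceil\delta n\rceil$ and $\tau=\delta/\sqrt n$
\State Run Algorithm~\ref{alg:project} with budget $k$ to obtain $q^{\rm pil}$
\State Set $\mathcal Q=\{q\in[0,1]^M:\sup_g|\PP_M\{g(q-q^{\rm pil})\}|\le\tau\}$
\For{$t=1,\dots,k$}
\State Set probabilities $w^t_e\propto\exp\{\delta\sum_{j<t}\ell_e(q^{(j)},I_j)\}$
\State Choose $q^{(t)}\in\mathcal Q$ minimizing $\sum_e w^t_e\,\PP_M(g_eq-u_e)^2$, then take a new draw $I_t$
\EndFor
\State Set $\tilde q=k^{-1}\sum_t q^{(t)}$. Let $S_0$ be the first $2k$ labeled units and $S$ the other labeled units
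\State Set $\widehat a_g=\PP_M(g\tilde q)+\frac1M\sum_{i\in S_0}g(X_i)(Y_i-\tilde q_i)+\frac{M-2k}{M(n-2k)}\sum_{i\in S}g(X_i)(Y_i-\tilde q_i)$
\State \Return $q\in\{0,1\}^M$ minimizing $\sup_g|\PP_M(gq)-\widehat a_g|$
\end{algorithmic}
\end{algorithm}

The last minimization may instead be taken over $[0,1]^M$, with the same guarantees. For inference we use the classical method of random groups. We split the data into $B$ equal blocks and impute each separately. The standard error $\widehat{\rm se}_g$ is the sample standard deviation of the $B$ block plug-in estimates, divided by $\sqrt B$. It depends only on the covariates, the imputed values and the block identifiers.

\section{Theory for Plug-in Estimation of Many Means}
\label{sec:theory}

We state the characterization first, followed by the finite-sample bounds that imply it. Assumption~\ref{as:design} is in force until Section~\ref{sec:general}.

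\subsection{The all-or-nothing law}

\begin{theorem}[Characterization of efficient imputation]\label{thm:main}
For a fixed class $\G$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $d(n)=o(\sqrt n)$.
\item For some sequence of imputation rules and some $A<\infty$,
\[
\limsup_{n}\ \sup_{P,g}\ \bigl[n\MSE_g-A\Var\{g(X)Y\}\bigr]\le0 .
\]
\item For some sequence of imputation rules, $\sup_{P,g}|\E\hpsi_g-\psi_g|=o(n^{-1/2})$.
\item For every score $m$, there is a sequence of $\{0,1\}$-valued imputation rules with all of the following properties.
\begin{enumerate}[label=(\alph*)]
\item There are exactly unbiased AIPW estimators $\widehat a_g$ with $\sup_P n\E\sup_g(\hpsi_g-\widehat a_g)^2\to0$.
\item $\limsup_n\sup_{P,g}\,[n\MSE_g-V_g^{\rm iso}]\le0$.
\item $\limsup_n\sup_{g}\,[n\MSE_g-V_g^{\rm eff}]\le0$ for every $P$.
\item $(\hpsi_g-\psi_g)/\widehat{\rm se}_g\rightsquigarrow N(0,1)$ along every sequence $(P_n,g_n)$ for which $\E[g(X)^2\Var(Y\mid X)]$ stays bounded away from zero.
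\end{enumerate}
\end{enumerate}
If these statements fail, there is $c>0$ with the following property. For every sequence of imputation rules, there are $P_n$ and $g_n\in\G$ such that, along a subsequence,
\begin{equation}\label{eq:fail}
\E_{P_n}[g_n(X)^2]\to0\qquad\text{and}\qquad \sqrt n\,|\E\hpsi_{g_n}-\psi_{g_n}|\ge c .
\end{equation}
\end{theorem}

In \eqref{eq:fail}, the labeled-only mean and AIPW with any fixed $[0,1]$-valued score have mean squared error $o(1/n)$. The plug-in has mean squared error at least $c^2/n$. No choice of calibration, targeting or cross-fitting avoids this. In part (b), the best monotone transformation may differ from one weight to another, and the single imputation competes with all of them.

\subsection{Finite-sample guarantees}

\begin{theorem}[Reproduction of AIPW]\label{thm:reproduce}
Let $\alpha\in(0,1]$, run Algorithm~\ref{alg:project} with budget $n$, and put $a=a^{T-1}$. For every $P$ and $g$, we have $\E a_g=\psi_g$ and $\Var(a_g)\le C/n$. Moreover,
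\[
\Bigl\|\sup_g|\hpsi_g-a_g|\Bigr\|_{1/\alpha}\le \frac{CD_n}{n}.
\]
\end{theorem}

\begin{theorem}[Simultaneous calibeating]\label{thm:beat}
Let $\alpha\in(0,1/2]$. There is $\delta_0>0$, depending only on $\alpha$, such that the following holds whenever
\[
\{(1+D_n)/\sqrt n\}^{1/12}\le\delta\le\delta_0 .
\]
For every $P$ and $g$, Algorithm~\ref{alg:beat} satisfies $\E\widehat a_g=\psi_g$, $\ n^2\E(\widehat a_g-\psi_g)^4\le C$, and
\[
n\Var(\widehat a_g)\le\inf_{s\in\mathcal H}V_g(s)+C\delta,
\qquad
n\E\sup_g(\hpsi_g-\widehat a_g)^2\le C\delta^2 .
\]
\end{theorem}

The constants do not depend on $\G$, so both theorems also apply to classes that grow with $n$.

\subsection{Lower bound and rates}

For $\eta\in(0,1]$, let $J(\eta)$ be the supremum, over finitely supported laws $Q$, of the size of a smallest $\eta$-net of $\G$ in $L^2(Q)$ with centers in $\G$. Since $0\in\G$, we have $J(1)=1$. For a given imputation rule, define its worst bias on small contrasts by
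\[
b_n(\eta)=\sup\bigl\{|\E\hpsi_g-\psi_g|:\ P,\ g\in\G,\ \E_P[g(X)^2]\le\eta^2\bigr\}.
\]

\begin{theorem}[Imputation yields colorings]\label{thm:lower}
There is a universal constant $C$ such that, for every imputation rule, every $\eta\in(0,1]$, and all integers $k\le n$ and $j\ge1$,
\[
d(k)\le C\{j\,n\,b_n(\eta)+J(\eta)\}+2d(2^{-j}k).
\]
This holds even if the rule knows the covariate law.
\end{theorem}

\begin{corollary}[Rates]\label{cor:rates}
Some sequence of imputation rules has $\sup_{P,g}\MSE_g=O(1/n)$ if and only if $d(n)=O(\sqrt n)$. If $d(k)\asymp k^\alpha$ for some $\alpha\in(0,1]$, the smallest attainable value of $\sup_{P,g}|\E\hpsi_g-\psi_g|$ is of exact order $n^{\alpha-1}$.
\end{corollary}

\begin{remark}[All three regimes occur]
Let $\G$ be the $1$-Lipschitz functions from $[0,1]^v$ to $[-1,1]$. Then $d(k)\asymp k^{1-1/v}$. For the upper bound, give opposite signs to the pairs in a matching of total length $O(k^{1-1/v})$. For the lower bound, any sign pattern on a grid, multiplied by half the spacing, extends to a member of $\G$. Hence one imputation is efficient when $v=1$. When $v=2$, the root-$n$ rate is attainable but \eqref{eq:fail} holds. When $v\ge3$, even the root-$n$ rate is unattainable.
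\end{remark}

\begin{remark}[Subgroups]
Every Vapnik--Chervonenkis class of subgroups has $d(k)=O(k^{1/2-\gamma})$ for some $\gamma>0$, and halfspaces in $\R^v$, $v\ge2$, have $d(k)\asymp k^{1/2-1/(2v)}$ \citep[Chapters 5--6]{matousek1999}. One imputation is therefore efficient for all halfspace subgroups in any fixed dimension. The optimal worst-case bias is then of order $n^{-1/2-1/(2v)}$.
\end{remark}

\subsection{General outcomes and estimating equations}
\label{sec:general}

Now let $Y$ take values in a finite set of any size, and let $\G$ be a pointwise separable class of functions $g(x,y)\in[-1,1]$, with targets $\E g(X,Y)$. An imputation assigns each unit a probability distribution $q_i$ on outcomes, and
\[
\hpsi_g=M^{-1}\sum_{i}\sum_y q_i(y)g(X_i,y).
\]
Define $d$ as the discrepancy of the functions $(x,y,y')\mapsto g(x,y)-g(x,y')$. In both algorithms, replace $g(X_i)Y_i$ by $g(X_i,Y_i)$ and $g(X_i)q_i$ by $\sum_yq_i(y)g(X_i,y)$. Start from any fixed imputation, and take every minimization over distributions.

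\begin{theorem}[General estimands]\label{thm:general}
In this setting, under Assumption~\ref{as:design}(i), Theorem~\ref{thm:reproduce} holds unchanged. Take any family of comparison pairs $(g,u)$ with $g\in\G$ and $u:\mathcal X\to[-1,1]$. Suppose that for every finitely supported $Q$ it has a $\delta$-net of size at most $\exp(n\delta^3)$ for the distance
\begin{equation}\label{eq:metric}
\bigl\|\max_y|g(\cdot,y)-g'(\cdot,y)|\bigr\|_{L^2(Q)}+\|u-u'\|_{L^2(Q)} .
\end{equation}
Then Theorem~\ref{thm:beat} holds, with the variance bound
\[
n\Var(\widehat a_g)\le\rho\Var\{g(X,Y)\}+(1-\rho)\Var\{g(X,Y)-u(X)\}+C\delta
\]
for every comparison pair. The constants do not depend on the number of outcomes.
\end{theorem}

For example, let $\G$ contain the gradient coordinates of a differentiable convex loss at all parameter values. The imputed risk is convex, because it is an expectation under a probability distribution. Under the conditions of the theorem, any interior minimizer solves the augmented estimating equation up to $O_p(\delta/\sqrt n)$. This gives the kind of adjustment that \citet{vdl2026} call for.

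\section{Conclusion}

Averaging post-processed predictions can replace augmentation for a class of weighted means exactly when the class has discrepancy $o(\sqrt n)$. Below this threshold the plug-in form has no first-order cost, whatever the outcome regression. At or above it, every plug-in is much worse than the labeled-only mean on some contrasts.

\textbf{Beyond the present results.}
The characterization is a worst-case statement over covariate laws, and we prove necessity only for weighted means of a bounded outcome. Exact conditions for a fixed covariate law and for general outcomes remain open. We have not optimized the exponent $1/12$, and the net in Algorithm~\ref{alg:beat} can be very large, so a practical version of the calibeating step is also open.

\begin{thebibliography}{99}\small
\bibitem[Angelopoulos et~al.(2023)]{ppi2023} A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, T. Zrnic. Prediction-powered inference. \emph{Science}, 2023.
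\bibitem[Beaumont(2005)]{beaumont2005} J.-F. Beaumont. Calibrated imputation in surveys under a quasi-model-assisted approach. \emph{JRSS B}, 2005.
\bibitem[Bickel and Ritov(2003)]{br2003} P. Bickel, Y. Ritov. Nonparametric estimators which can be ``plugged-in''. \emph{Ann. Statist.}, 2003.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl2006} N. Cesa-Bianchi, G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge, 2006.
\bibitem[Cho et~al.(2024)]{cho2024} B. Cho, Y. Mukhin, K. Gan, I. Malenica. Kernel debiased plug-in estimation. \emph{ICML}, 2024.
\bibitem[Dagdoug and Haziza(2026)]{dh2026} M. Dagdoug, D. Haziza. A debiased machine learning single-imputation framework for item nonresponse in surveys. arXiv:2611.01485.
\bibitem[Eldan and Singh(2018)]{es2018} R. Eldan, M. Singh. Efficient algorithms for discrepancy minimization in convex sets. \emph{Random Struct. Algorithms}, 2018.
\bibitem[Foster and Hart(2023)]{fh2023} D. Foster, S. Hart. ``Calibeating'': beating forecasters at their own game. \emph{Theor. Econ.}, 2023.
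\bibitem[H\'ebert-Johnson et~al.(2018)]{hkrr2018} \'U. H\'ebert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration. \emph{ICML}, 2018.
\bibitem[Hu et~al.(2022)]{hpr2022} L. Hu, C. Peale, O. Reingold. Metric entropy duality and the sample complexity of outcome indistinguishability. arXiv:2203.04536.
\bibitem[Lee et~al.(2022)]{lnpr2022} D. Lee, G. Noarov, M. Pai, A. Roth. Online minimax multiobjective optimization: multicalibeating and other applications. \emph{NeurIPS}, 2022.
\bibitem[Liang et~al.(2015)]{lrs2015} T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem[Lov\'asz et~al.(1986)]{lsv1986} L. Lov\'asz, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. \emph{European J. Combin.}, 1986.
\bibitem[Lovett and Meka(2015)]{lm2015} S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.}, 2015.
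\bibitem[Matou\v{s}ek(1999)]{matousek1999} J. Matou\v{s}ek. \emph{Geometric Discrepancy}. Springer, 1999.
\bibitem[Mendelson(2011)]{mendelson2011} S. Mendelson. Discrepancy, chaining and subgaussian processes. \emph{Ann. Probab.}, 2011.
\bibitem[Mendelson and Vershynin(2003)]{mv2003} S. Mendelson, R. Vershynin. Entropy and the combinatorial dimension. \emph{Invent. Math.}, 2003.
\bibitem[Nikolov et~al.(2013)]{ntz2013} A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. \emph{STOC}, 2013.
\bibitem[Qiu(2024)]{qiu2024} H. Qiu. Non-plug-in estimators could outperform plug-in estimators: a cautionary note and a diagnosis. arXiv:2408.10091.
\bibitem[Robins et~al.(1994)]{rrz1994} J. Robins, A. Rotnitzky, L. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{JASA}, 1994.
\bibitem[Rytgaard and van~der Laan(2021)]{rv2021} H. Rytgaard, M. van der Laan. One-step TMLE for targeting cause-specific absolute risks and survival curves. arXiv:2107.01537.
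\bibitem[van~der Laan et~al.(2024)]{ep2024} L. van der Laan, M. Carone, A. Luedtke. Combining T-learning and DR-learning: a framework for oracle-efficient estimation of causal contrasts. arXiv:2402.01972.
\bibitem[van~der Laan and van~der Laan(2026)]{vdl2026} L. van der Laan, M. van der Laan. ``Calibeating'' prediction-powered inference. arXiv:2604.21260.
\bibitem[van~der Vaart and Wellner(1996)]{vw1996} A. van der Vaart, J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\end{thebibliography}

\appendix

\section{Supporting lemmas}
\label{app:lemmas}

We use three published facts.
\begin{enumerate}[label=(F\arabic*)]
\item \emph{Rounding} \citep{lsv1986}. For any $x_1,\dots,x_s$ and $q\in[0,1]^s$, some $q'\in\{0,1\}^s$ has $\sup_g|\sum_i(q_i-q_i')g(x_i)|\le d(s)$. Equivalently, a vector in $[-1,1]^s$ can be rounded to signs with error at most $2d(s)$.
\item \emph{Entropy} \citep[Theorem 1]{mv2003}. Say that $\G$ $t$-shatters $x_1,\dots,x_s$ if there are levels $h_i$ such that every pattern of the alternatives $g(x_i)\le h_i$ and $g(x_i)\ge h_i+t$ occurs for some $g\in\G$. Let ${\rm vc}(t)$ be the largest such $s$. Then $\log J(\eta)\le C\,{\rm vc}(c\eta)\log(2/\eta)$ for universal $c,C>0$. Note that a $t$-shattered set of size $s$ forces $d(s)\ge ts/2$.
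\item \emph{Hoeffding's comparison} \citep[Proposition A.1.9]{vw1996}. A convex function of the sum of a sample of vectors from a finite population has no larger mean without replacement than with replacement.
\end{enumerate}

Put $r=1/\alpha$. The next three lemmas concern vectors in a finite-dimensional normed space. They show that if good signs exist, then random signs become good after a small change in every coordinate.

\begin{lemma}[Small change on average]\label{lem:compress}
Suppose every subfamily of $v_1,\dots,v_s$ has a signed sum of norm at most $\beta$. Let $\kappa=2^{-j}$ and let $\sigma$ be uniform on $\{\pm1\}^s$. There is $u=u(\sigma)\in[-1,1]^s$ such that
\[
\Bigl\|\sum_i(\sigma_i-u_i)v_i\Bigr\|\le 4\beta/\kappa\quad\text{always},\qquad \E\sum_i|u_i|\le2\kappa^{1/4}s .
\]
\end{lemma}

\begin{proof}
Write $v(T)=\sum_{i\in T}v_i$ and $T_0=\{i:\sigma_i=1\}$. Given $T_l$, choose a signing of it with norm at most $\beta$, and let $T_{l+1}$ be the smaller sign class. Then $\|v(T_l)-2v(T_{l+1})\|\le\beta$. Hence
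\[
\|v(T_0)-2^jv(T_j)\|\le\beta/\kappa,\qquad |T_j|\le\kappa s .
\]
Put $u=\E[\sigma\mid T_j]$. Since $\sum_i(\sigma_i-u_i)v_i=2\{v(T_0)-\E[v(T_0)\mid T_j]\}$, the first bound follows.

The set $T_j$ takes at most $(e/\kappa)^{\kappa s}$ values. Pinsker's inequality and independence of the signs give, in terms of mutual information,
\[
\tfrac12\sum_i\E u_i^2\le\sum_iI(\sigma_i;T_j)\le I(\sigma;T_j)\le\kappa s\log(e/\kappa)\le2\sqrt\kappa\,s .
\]
The second bound follows by Cauchy--Schwarz.
\end{proof}

\begin{lemma}[Small change in every coordinate]\label{lem:signs}
Suppose every subfamily of $v_1,\dots,v_s$ of size $j$ has a signed sum of norm at most $Dj^\alpha$. For $S\subset\{1,\dots,s\}$ and $c\in(0,1]$, put
\[
F_{S,c}(\xi)=\min_{\max_i|u_i|\le c}\Bigl\|\sum_{i\in S}(\xi_i-u_i)v_i\Bigr\|.
\]
For uniform random signs $\eps$, we have $\|F_{S,c}(\eps)\|_r\le Cc^{-9}D|S|^\alpha$.
\end{lemma}

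\begin{proof}
Let $\Gamma$ be the least constant such that $\|F_{S,c}(\eps)\|_r\le\Gamma c^{-9}|S|^\alpha$ for all $S$ and $c$. It is finite because $F_{S,c}(\eps)\le\sum_i\|v_i\|$. Fix $S$ and $c$. Define $\gamma$ by $2^{19}\gamma^\alpha=1/2$, and set $K=\lceil4/c\rceil$ and $R=\lceil2K^2/\gamma\rceil$. Let $\kappa$ be the largest power of two with $2R\kappa^{1/4}\le\gamma/2$. Then $R\le CK^2$ and $1/\kappa\le CK^8$.

Generate the $\eps_i$ as the absorption points of independent symmetric walks that start at $0$, take steps $\pm1/K$, and stop at $\pm1$. Each absorption time has mean $K^2$. Reveal the walks in $R$ rounds, with all of $S$ initially live. In each round every live coordinate takes one step. Apply Lemma~\ref{lem:compress} to the signs of these steps, with $\beta=D|S|^\alpha$, to obtain corrections $u_{i,t}$. Coordinate $i$ ceases to be live when it is absorbed or when $\sum_t|u_{i,t}|\ge1$.

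Let $Z_i$ be its last revealed position and $U_i=K^{-1}\sum_tu_{i,t}$. Then $|U_i|\le2/K\le c/2$, and
\[
\Bigl\|\sum_{i\in S}(Z_i-U_i)v_i\Bigr\|\le\frac RK\cdot\frac{4D|S|^\alpha}{\kappa}\le Cc^{-9}D|S|^\alpha .
\]
Let $S'=\{i\in S:|Z_i|<1\}$. A coordinate in $S'$ has $\sum_t|u_{i,t}|\ge1$ or absorption time above $R$. By Markov's inequality,
\[
\E|S'|\le(2R\kappa^{1/4}+K^2/R)|S|\le\gamma|S|.
\]
The triangle inequality gives $F_{S,c}(\eps)\le Cc^{-9}D|S|^\alpha+F_{S',c/2}(\eps-Z)$.

Given the revealed steps, the variables $\eps_i-Z_i$, $i\in S'$, are independent, centered, and lie in $[-2,2]$. The function $F_{S',c/2}^r$ is convex, so replacing them by $2\eps'_i$, with new random signs $\eps'$, can only increase its mean. Since $F_{S',c/2}(2\eps')=2F_{S',c/4}(\eps')$ and $\alpha r=1$,
\[
\|F_{S',c/2}(\eps-Z)\|_r\le2\Gamma(c/4)^{-9}(\E|S'|)^\alpha\le\tfrac12\Gamma c^{-9}|S|^\alpha .
\]
Thus $\Gamma\le CD+\Gamma/2$, which proves the lemma.
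\end{proof}

From now on, $\lambda$ ranges over linear functionals of norm at most one.

\begin{lemma}[Offset bound]\label{lem:offset}
Let $H,H_1,\dots,H_k$ be i.i.d.\ with finitely many values. Suppose any $j\le k$ of these values, with repetitions allowed, have a signed sum of norm at most $Dj^\alpha$. Then, for $c\in(0,1]$,
\[
\Bigl\|\sup_\lambda\Bigl\{\Bigl|\lambda\Bigl(\frac1k\sum_iH_i-\E H\Bigr)\Bigr|-c\,\E|\lambda H|\Bigr\}\Bigr\|_r\le Cc^{-9}Dk^{\alpha-1}.
\]
\end{lemma}

\begin{proof}
Let $c'=c/3$, and write $\PP_k$ for the sample average. For $\varphi(t)=t$ or $\varphi(t)=|t|$, put
\[
X_\varphi=\sup_\lambda\{(\PP_k-\E)\varphi(\lambda H)-c'(\PP_k+\E)|\lambda H|\}\ge0 .
\]
Replace $\E$ by the average over an independent second sample, using Jensen's inequality. The penalty is invariant under swapping corresponding observations, so symmetrization gives
\[
\|X_\varphi\|_r\le\frac2k\Bigl\|\sup_\lambda\sum_i\{\eps_i\varphi(\lambda H_i)-c'|\lambda H_i|\}\Bigr\|_r .
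\]
For bounded functions $A,B$ of $\lambda$, the larger of $\sup(A+B)$ and $\sup(A-B)$ equals $\sup(A+|B|)$, and the smaller is at least $\sup(A-|B|)$. Applied to one sign at a time, this bounds the right side for $\varphi=|\cdot|$ by its value for the identity. For the identity, the supremum is at most $F_{\{1,\dots,k\},c'}(\eps)$ with $v_i=H_i$. Lemma~\ref{lem:signs} therefore gives $\|X_\varphi\|_r\le Cc^{-9}Dk^{\alpha-1}$ in both cases.

Since $c'\le1/3$, the definition of $X_{|\cdot|}$ gives $\PP_k|\lambda H|\le2\E|\lambda H|+\frac32X_{|\cdot|}$. Hence
\[
(\PP_k-\E)\lambda H\le c\,\E|\lambda H|+X_{\rm id}+\tfrac12X_{|\cdot|}.
\]
Apply this to $\lambda$ and $-\lambda$.
\end{proof}

\section{Proofs of the finite-sample guarantees}
\label{app:upper}

We prove Theorems~\ref{thm:reproduce}, \ref{thm:beat} and \ref{thm:general} together. Condition on the finite population. Let $\mathcal C_i$ be the convex hull of the vectors $(g(X_i,y))_{g\in\G}$ as $y$ ranges over the outcomes. For weighted means, take $g(x,y)=g(x)y$ and $y\in\{0,1\}$. We work in the finite-dimensional span of these vectors, with the supremum norm over $\G$.

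The true vector $z_i=(g(X_i,Y_i))_g$ lies in $\mathcal C_i$, also for $Y_i\in[0,1]$ in the case of weighted means. We identify an imputation with vectors $q_i\in\mathcal C_i$, whose coordinates are $q_{i,g}$. Write
\[
\bar q=\frac1M\sum_iq_i,\qquad\theta=\frac1M\sum_iz_i,\qquad\mathcal K=\frac1M\sum_i\mathcal C_i .
\]
Thus $\mathcal K$ is the set of attainable plug-in values. Define
\[
L(\lambda)=\max_{v\in\mathcal K}\lambda(v-\theta)\ge0,\qquad
\Delta_c(a)=\sup_\lambda\{|\lambda(a-\theta)|-cL(\lambda)\},\quad c\in(0,1].
\]
The function $\Delta_c(a)$ is nonnegative, $1$-Lipschitz in $a$, and nonincreasing in $c$. The dual formula for the distance to a convex set gives
\begin{equation}\label{eq:dist}
\dist(a,\mathcal K)\le\dist\bigl(a,(1-c)\theta+c\mathcal K\bigr)\le\Delta_c(a).
\end{equation}
Consequently, a point $\bar q$ of $\mathcal K$ nearest to $a$ satisfies
\begin{equation}\label{eq:proj}
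\Delta_c(\bar q)\le2\Delta_c(a).
\end{equation}
Put $D=D_n/n^\alpha$, so that $d(j)\le Dj^\alpha$ for $j\le n$.

\begin{lemma}[One augmentation step]\label{lem:step}
Fix an imputation $q$ and a nonempty set $U$ of units, and put $h_i=z_i-q_i$. Let $S$ be a uniform sample of size $k\le n$ from $U$, with or without replacement. Let
\[
a=\theta+\omega(\PP_S-\PP_U)h,\qquad\omega=|U|/M,
\]
where $\PP_S$ and $\PP_U$ denote averages. Then
\[
\|\Delta_c(a)\|_r\le\tfrac c3\Delta_1(\bar q)+Cc^{-9}Dk^{\alpha-1}.
\]
\end{lemma}

\begin{proof}
Let $I$ be uniform on $U$. Given $I$, choose random vertices $Z,Z'$ of $\mathcal C_I$ with means $z_I,q_I$, and set $H=Z-Z'$. Then $\E[H\mid I]=h_I$, and $H$ satisfies the hypothesis of Lemma~\ref{lem:offset}. Since
\[
|\lambda H|\le(\max_{\mathcal C_I}\lambda-\lambda Z)+(\max_{\mathcal C_I}\lambda-\lambda Z'),
\]
averaging and adding the nonnegative terms for units outside $U$ gives
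\[
\omega\E|\lambda H|\le2L(\lambda)+\lambda(\theta-\bar q)\le3L(\lambda)+\Delta_1(\bar q).
\]
Therefore
\[
\Delta_c(a)\le\tfrac c3\Delta_1(\bar q)+\omega\sup_\lambda\bigl\{|\lambda((\PP_S-\PP_U)h)|-\tfrac c3\E|\lambda H|\bigr\}.
\]
The $r$th power of the supremum is a convex function of $\PP_Sh$. By (F3) we may assume sampling with replacement. By Jensen's inequality we may then replace each sampled $h_I$ by a copy of $H$. Lemma~\ref{lem:offset} completes the proof.
\end{proof}

\begin{lemma}[Repeated projection]\label{lem:iterate}
Algorithm~\ref{alg:project} with budget $k\le n$ satisfies, for every $c\in(0,1]$,
\[
\|\Delta_c(a^{T-1})\|_r+\|\Delta_c(\bar q^T)\|_r\le Cc^{-9}Dk^{\alpha-1}.
\]
\end{lemma}

\begin{proof}
Let $e_t=\|\Delta_1(\bar q^t)\|_r$. Then $e_0\le\|\bar q^0-\theta\|\le d(1)\le D$. Given the past, $a^t$ has the form in Lemma~\ref{lem:step}, with $U$ the whole population. That lemma and \eqref{eq:proj}, both with $c=3/8$, give
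\[
e_{t+1}\le e_t/4+CD2^{t(\alpha-1)}.
\]
Since $2^{\alpha-1}\ge1/2$, induction yields $e_t\le CD2^{t(\alpha-1)}$. Now apply Lemma~\ref{lem:step} and \eqref{eq:proj} to the last step with general $c$, using $2^{T-1}\ge k/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reproduce}, in both settings]
Given the population and the earlier batches, $a_g$ has mean $\theta_g$ and variance at most $C/2^{T-1}$. Also $\E\theta_g=\psi_g$ and $\Var(\theta_g)\le1/M$. The remainder bound follows from \eqref{eq:dist} and Lemma~\ref{lem:iterate} with $c=1$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:beat} and \ref{thm:general}]
The hypothesis gives $\sqrt n\ge\delta^{-12}$ and $D_n/n\le\delta^{11}\tau$. Taking $\delta_0$ small, we have $k\le2\delta n\le n/4$. Also $r\ge2$.

\emph{Step 1: the number of experts.}
We check the entropy condition of Theorem~\ref{thm:general} for weighted means. Since $d(n)\le\sqrt n$, a $t$-shattered set of size $s\le n$ has $s\le2\sqrt n/t$. For $t$ a fixed multiple of $\delta$ this bound is below $n$. Subsets of shattered sets are shattered, so ${\rm vc}(t)\le2\sqrt n/t$. By (F2), $\log J(\delta/3)\le C\sqrt n\,\delta^{-2}$.

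The class $\mathcal H$ has a $\delta/3$-net of log-size at most $C/\delta+\log(n+1)$ \citep[Theorem 2.7.5]{vw1996}. The product of the two nets is a $\delta$-net of the comparison pairs. Its log-size is at most $C\sqrt n\,\delta^{-2}\le n\delta^3$. In both settings, the number $J$ of experts, including shifts, therefore satisfies $\log J\le2n\delta^3$.

\emph{Step 2: the constraints nearly contain the true outcomes.}
Let $\Delta=\Delta_\delta(\bar q^{\rm pil})$. Lemma~\ref{lem:iterate} gives
\begin{equation}\label{eq:pilot}
\|\Delta\|_2\le C\delta^{-9}D(\delta n)^{\alpha-1}\le C\delta^{-10}D_n/n\le C\delta\tau .
\end{equation}
Hence the event $\mathcal E=\{\Delta\le\tau\}$ has probability at least $1-C\delta^2$. On $\mathcal E$, \eqref{eq:dist} provides an imputation $v$ such that $q^\circ=(1-\delta)z+\delta v$ belongs to $\mathcal Q$. In particular, $\|q^\circ_i-z_i\|\le2\delta$ for every $i$.

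\emph{Step 3: calibeating.}
Condition also on the pilot, and suppose $\mathcal E$ holds. The array $(q^{(t)}_{i,g_e})_{i,e}$ is the projection of $(u_e(X_i))_{i,e}$ onto a convex set that contains $(q^\circ_{i,g_e})_{i,e}$, in the Euclidean norm with weights $w^t_e/M$. Thus
\[
\sum_ew^t_e\,\PP_M(q^\circ_{g_e}-q^{(t)}_{g_e})^2\le\sum_ew^t_e\,\PP_M(q^\circ_{g_e}-u_e)^2 .
\]
Replacing $q^\circ$ by $z$ gives
\begin{equation}\label{eq:mixed}
\sum_ew_e^t\,\PP_M\ell_e(q^{(t)},\cdot)\le C\delta .
\end{equation}
Since $|\ell_e|\le16$, the regret bound for exponential weights \citep[Theorem 2.2]{cbl2006} gives
\[
\max_e\frac1k\sum_t\ell_e(q^{(t)},I_t)\le\frac1k\sum_{t,e}w^t_e\ell_e(q^{(t)},I_t)+\frac{\log J}{\delta k}+C\delta .
\]
By \eqref{eq:mixed} and Step 1, the right side has mean at most $C\delta$. The Azuma--Hoeffding inequality and a union bound give
\[
\E\max_e\frac1k\sum_t\{\PP_M\ell_e(q^{(t)},\cdot)-\ell_e(q^{(t)},I_t)\}\le C\sqrt{\frac{\log J}{k}}\le C\delta .
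\]
Each $\ell_e$ is convex in $q$, so $\E\max_e\PP_M\ell_e(\tilde q,\cdot)\le C\delta$. The complement of $\mathcal E$ contributes at most $C\delta^2$, so this bound also holds unconditionally.

For a comparison pair $(g,u)$, take the shift $b=\E\{g(X,Y)-u(X)\}\in[-2,2]$. Some expert is within $2\delta$ of $(g,u+b)$ in the distance \eqref{eq:metric} for $Q=\PP_M$. Passing to that expert changes both squared errors by at most $C\delta$. With $h_i=z_i-\tilde q_i$, we conclude that
\begin{equation}\label{eq:resid}
\E\,\PP_Mh_g^2\le\E\,\PP_M(z_g-u-b)^2+C\delta=\Var\{g(X,Y)-u(X)\}+C\delta .
\end{equation}

\emph{Step 4: moments of $\widehat a$.}
Let $U$ be the complement of $S_0$ and $\omega=|U|/M$. Given the population, $S_0$ and all draws, the set $S$ is a uniform sample without replacement from $U$, and
\[
\widehat a=\theta+\omega(\PP_S-\PP_U)h .
\]
So $\widehat a$ has conditional mean $\theta$ and is unbiased. Since $|U|-|S|=N$, the conditional variance of $\widehat a_g$ is
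\[
\frac{\omega^2N}{|S|(|U|-1)}\Var_U(h_g)\le\frac{1-\rho}{n-2k}\cdot\frac{|U|}{|U|-1}\,\PP_Mh_g^2 .
\]
Take expectations, add $\Var(\theta_g)=\Var\{g(X,Y)\}/M$, and apply \eqref{eq:resid}. This proves the variance bound. The fourth-moment bound follows from (F3) and the corresponding bound for averages of bounded independent variables.

\emph{Step 5: the final projection.}
Since $\tilde q\in\mathcal Q$, we have $\Delta_1(\bar{\tilde q})\le\Delta+\tau$. Lemma~\ref{lem:step} with $c=1$, together with \eqref{eq:dist} and \eqref{eq:pilot}, gives
\[
\|\dist(\widehat a,\mathcal K)\|_2\le C\tau+CD_n/n\le C\tau .
\]
This proves Theorem~\ref{thm:general}. For weighted means, (F1) and subadditivity show that requiring binary values adds at most $d(M)/M\le2d(n)/n\le2\tau$.
\end{proof}

\section{Proof of the lower bound}
\label{app:lower}

The next lemma adapts the linear maximization argument of \citet{es2018}. For a compact convex symmetric set $W$, write $h_W(\xi)=\max_{w\in W}\langle\xi,w\rangle$. This is a seminorm.

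\begin{lemma}[Partial coloring from width]\label{lem:partial}
There is a universal $\kappa\in(0,1)$ with the following property. Let $W\subset[-2,2]^s$ be compact, convex and symmetric, with $\E h_W(\eps)\ge s/4$ for uniform signs $\eps$. Let $V\subset\R^s$ be a subspace of dimension at most $\kappa s$, and let $\chi\in(-1,1)^s$. Then there is $w\in32W\cap V^\perp$ such that $\chi+w\in[-1,1]^s$ has more than $\kappa s$ coordinates equal to $\pm1$.
\end{lemma}

\begin{proof}
For an index set $I$ with $|I|\le\kappa s$, let $V_I$ be spanned by $V$ and the coordinate vectors indexed by $I$. By the volume bound, $\{z\in V_I:h_W(z)\le4s\}$ has an $s/16$-net for $h_W$ with at most $129^{2\kappa s}$ points.

For fixed $z$, symmetry and convexity give $\E h_W(\eps-z)\ge\E h_W(\eps)\ge s/4$. Changing one sign changes $h_W(\eps-z)$ by at most $4$. The bounded differences inequality gives
\[
\Pr\{h_W(\eps-z)<3s/16\}\le e^{-s/2048}.
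\]
There are at most $(e/\kappa)^{\kappa s}$ sets $I$. For small enough $\kappa$, a union bound produces a sign vector $\xi$ with $h_W(\xi-z)\ge s/8$ for all these $I$ and all $z\in V_I$ with $h_W(z)\le4s$. The inequality also holds when $h_W(z)>4s$, because $h_W(\xi)\le2s$. By the minimax theorem,
\begin{equation}\label{eq:section}
\max_{w\in W\cap V_I^\perp}\langle\xi,w\rangle=\inf_{z\in V_I}h_W(\xi-z)\ge s/8 .
\end{equation}

Let $w$ maximize $\langle\xi,w\rangle$ over $32W\cap V^\perp$ subject to $\chi+w\in[-1,1]^s$. The maximum is at most $2s$. Let $I=\{i:|\chi_i+w_i|=1\}$. If $|I|\le\kappa s$, then \eqref{eq:section} gives $w'\in32W\cap V^\perp$ that vanishes on $I$ and has $\langle\xi,w'\rangle\ge4s$. A small move from $w$ toward $w'$ is feasible and increases the objective, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume $J(\eta)<\infty$ and write $b=b_n(\eta)$. Take at most $k$ points to be signed. Repeated points cancel in pairs, so we may assume the points are distinct. Set one of them, $x_0$, aside. It can be signed at the end at a cost of at most one. On the others we maintain a fractional coloring $\chi$ with values in $[-1,1]$, initially zero. Let $S=\{i:|\chi_i|<1\}$ and $s=|S|$. We describe one step, assuming $\kappa s\ge J(\eta)+1$.

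Let $Q$ put mass $\pi=1/(2n)$ on each $x_i$, $i\in S$, and its remaining mass on $x_0$. Put $\G_\eta=\{g\in\G:Qg^2\le\eta^2\}$ and
\[
W=\Bigl\{w\in[-2,2]^S:\ \Bigl|\sum_{i\in S}w_ig(x_i)\Bigr|\le4nb\ \text{ for all }g\in\G_\eta\text{ with }g(x_0)=0\Bigr\}.
\]

\emph{The set $W$ is wide.}
For $\eps\in\{\pm1\}^S$, let $P_\eps$ have covariate law $Q$, with $Y=(1+\eps_i)/2$ at $x_i$ and $Y=0$ at $x_0$. Let $M_i$ be the number of pooled units at $x_i$, and let $T_i\in[0,M_i]$ be the sum of their imputed values. Define
\[
w_i(\eps)=\eps_i-\frac{\E_{P_\eps}[2T_i-M_i]}{M\pi}\in[-2,2].
\]
If $g(x_0)=0$, the bias of $\hpsi_g$ under $P_\eps$ is $-\frac\pi2\sum_iw_i(\eps)g(x_i)$. Hence $w(\eps)\in W$.

Now let $\eps$ be uniform, and let $A_i$ be the event that no labeled unit is at $x_i$. Given $A_i$, the sign $\eps_i$ is uniform and independent of the data and of the rule's randomness. Off $A_i$, we use $\eps_i(2T_i-M_i)\le M_i$. Therefore
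\[
\E[\eps_iw_i(\eps)]\ge\frac{\E[M_i\mathbf 1_{A_i}]}{M\pi}=\frac NM(1-\pi)^n\ge\frac14 .
\]
It follows that $\E h_W(\eps)\ge s/4$.

\emph{From small contrasts to all of $\G$.}
Take an $\eta$-net of $\G$ in $L^2(Q)$ with at most $J(\eta)$ centers. Choose $g_*\in\G_\eta$ with $|g_*(x_0)|\ge\frac12\sup_{g\in\G_\eta}|g(x_0)|$. Let $V\subset\R^S$ be spanned by the restrictions of $g_*$ and the centers.

Given $g\in\G$ with nearest center $g_0$, the function $g'=(g-g_0)/2$ lies in $\G_\eta$. Choose $t\in[-2,2]$ with $g'(x_0)=tg_*(x_0)$. Then $g''=(g'-tg_*)/3$ lies in $\G_\eta$ and vanishes at $x_0$, and
\[
g=g_0+2tg_*+6g''.
\]
So every $w\in32W\cap V^\perp$ satisfies $\sup_{g\in\G}|\sum_{i\in S}w_ig(x_i)|\le768\,nb$. By Lemma~\ref{lem:partial}, adding such a $w$ to $\chi$ reduces $s$ to at most $(1-\kappa)s$.

\emph{Iteration.}
Repeat this step, redefining $Q$, $W$ and $V$ each time. After at most $\lceil j/\kappa\rceil$ steps, either $s\le2^{-j}k$ or $s<\{J(\eta)+1\}/\kappa$. The accumulated cost is at most $Cjnb$. By (F1), rounding the remaining coordinates costs at most
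\[
2d(s)\le2d(2^{-j}k)+2\{J(\eta)+1\}/\kappa .
\]
This proves the bound. Within each step the covariate law did not depend on $\eps$, so the rule may know it.
\end{proof}

\section{Proofs of the characterization and rates}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(i) implies (iv).}
Take $\alpha=1/4$ and $\delta_n=\{(1+D_n)/\sqrt n\}^{1/12}$, which tends to zero. Choose $B=B_n\to\infty$ with $B\le n^{1/4}$ and $B\sup_{j\ge\sqrt n}\delta_j^2\to0$. Form $B$ disjoint blocks, each with $n'=\lfloor n/B\rfloor$ labeled and $\lfloor N/B\rfloor$ unlabeled units. Assign the value zero to the fewer than $2B$ units left over.

Let $s_1,s_2,\dots$ enumerate the simple functions with rational values in $[0,1]$ over a countable algebra generating the Borel sets. For every $P$, this family approximates $\mu$ in $L^2(P)$. Run Algorithm~\ref{alg:beat} independently on each block, with $\delta=\delta_{n'}$ and the list $s_1,\dots,s_{n'}$. Denote the block estimates by $\hpsi^{(l)}$ and $\widehat a^{(l)}$, and let $\widehat a$ be the average of the latter.

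The pooled plug-in differs from the average of the $\hpsi^{(l)}$ by at most $2B/M$. Theorem~\ref{thm:beat} gives
\[
\sqrt n\,\Bigl\|\sup_g|\hpsi_g-\widehat a_g|\Bigr\|_2\le C\sqrt B\,\delta_{n'}+CB/\sqrt n\to0,
\]
which is (a). We have $Bn'/n\to1$, and the labeled fraction in a block is $\rho+o(1)$. Independence of the blocks therefore gives
\[
n\Var(\widehat a_g)\le\inf_{s\in\mathcal H}V_g(s)+o(1)
\]
uniformly in $P$ and $g$. Together with (a), this proves (b). It also proves (c), since $V_g(s)\le V_g^{\rm eff}+\E\{s(X)-\mu(X)\}^2$.

For (d), put $\zeta=g(X)\{Y-\mu(X)\}$ and $v=\E\zeta^2$. The path $(1+t\zeta)\,dP$ preserves the covariate law. Differentiating the unbiasedness identity along it shows that $\widehat a_g^{(1)}$ has covariance $v$ with the sum of $\zeta$ over the labeled units of its block. By Cauchy--Schwarz, $\sigma^2:=n'\Var(\widehat a^{(1)}_g)\ge v$.

The variables $\sqrt{n'}(\widehat a_g^{(l)}-\psi_g)$ are thus i.i.d.\ and centered, with bounded fourth moments and variance bounded below. Lyapunov's theorem applies, and their sample variance divided by $\sigma^2$ tends to one in probability. Replacing $\widehat a^{(l)}$ by $\hpsi^{(l)}$ changes each of them by at most $C\delta_{n'}$ in $L^2$, which does not affect this ratio in the limit. Part (a) and Slutsky's theorem give (d).

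\emph{(iv) implies (ii) and (iii).}
Property (b) gives (ii) with $A=1$, and property (a) gives (iii).

\emph{Each of (ii) and (iii) implies (i).}
Fix any sequence of rules. Theorem~\ref{thm:lower}, with $k=n$ and $j=4$, gives
\begin{equation}\label{eq:recursion}
\frac{d(n)}{\sqrt n}\le C\sqrt n\,b_n(\eta)+\frac{CJ(\eta)}{\sqrt n}+\frac12\cdot\frac{d(n/16)}{\sqrt{n/16}} .
\end{equation}
We claim that, for every $\eta\in(0,1]$,
\begin{equation}\label{eq:limsup}
\limsup_n d(n)/\sqrt n\le C\limsup_n\sqrt n\,b_n(\eta).
\end{equation}
Suppose the right side is finite. Scaling $g$ by $\eta$ shows that $b_n(1)\le b_n(\eta)/\eta$. Induction in \eqref{eq:recursion}, used at $\eta=1$, then gives $d(n)=O(\sqrt n)$. Hence ${\rm vc}(t)<\infty$ for all $t>0$, and $J(\eta)<\infty$ by (F2). Taking upper limits in \eqref{eq:recursion} proves \eqref{eq:limsup}.

Under (iii), the right side of \eqref{eq:limsup} is zero. Under (ii) it is at most $C\sqrt A\,\eta$, because $\Var\{g(X)Y\}\le\E g(X)^2$. Letting $\eta\to0$ gives (i). Finally, if (i) fails, then \eqref{eq:limsup} bounds $\limsup_n\sqrt n\,b_n(\eta)$ below by a positive constant that depends on neither $\eta$ nor the rules. A diagonal choice with $\eta\to0$ gives \eqref{eq:fail}.
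\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
If $d(n)=O(\sqrt n)$, apply Theorem~\ref{thm:reproduce} with $\alpha=1/2$. Conversely, a uniform $O(1/n)$ bound on mean squared error gives $b_n(1)=O(n^{-1/2})$, and induction in \eqref{eq:recursion} gives $d(n)=O(\sqrt n)$.

If $d(k)\asymp k^\alpha$, then $D_n=O(n^\alpha)$, and Theorem~\ref{thm:reproduce} bounds the bias by $O(n^{\alpha-1})$. For the lower bound, fix $j$ so large that $2d(2^{-j}n)\le d(n)/2$ for all large $n$. Theorem~\ref{thm:lower} with $\eta=1$ then gives $d(n)\le2C\{jnb_n(1)+1\}$ for every rule. Hence $b_n(1)$ is at least a constant multiple of $n^{\alpha-1}$ for all large $n$.
\end{proof}

\end{document}
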